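# Sharp limits of data aggregation for estimating higher-level correlations from lower-level measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well data aggregation can estimate the correlations among $p$ latent higher-level variables in a Gaussian factor model with a known binding matrix. We allow any rule, linear or not, that converts each batch of $k$ subjects into scores, which are then correlated across all $n$ subjects. Suppose that each higher-level variable has two unique measurements and an unknown variance bounded away from zero. We show that the worst-case asymptotic bias can be made arbitrarily small if and only if $k\ge p$. For $k=1$, with bounded noise variances and no upper bound on the latent variances, we find the minimax bias up to an absolute constant for every binding matrix of full column rank. For $k\ge p$, with a fixed binding matrix, bounded variances and singular correlation matrices allowed, the minimax error has order $1/(\ell+\sqrt{k\ell})$, where $\ell=\log(en/k)$. In that setting, aggregation matches the root-$n$ rate of the direct estimator of Wang and Shi only when the number of batches stays bounded.

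*Keywords:* attenuation, factor scores, latent variables, minimax lower bound, shared variables

## 1 Introduction

Proteins and gene pathways are usually studied through scores computed from peptides and genes. Correlations between the scores then stand in for correlations between the biological quantities. Measurement error distorts such correlations (Spearman, 1904), and the distortion depends on how the scores are formed.

Wang and Shi (2024) proposed a direct estimator that avoids scores and is root-$n$ consistent. They supported it by analyzing selected aggregation methods and simulating eleven of them. These comparisons leave open whether a better aggregation rule could close the gap. This paper answers that question for all rules that score one subject, or one batch of subjects, at a time.

Earlier work falls into three groups. The first constructs factor scores, such as those of Bartlett (1937) and the correlation-preserving scores studied by ten Berge et al. (1999). The latter need the latent correlations, or an estimate of them, as input. The second tailors or corrects the analysis that follows scoring (Skrondal and Laake, 2001; Liu et al., 2026; Song and Hong, 2026). The third, which is closest to this paper, proves impossibility results. The Gaussian maximal correlation theorem (Lancaster, 1957) forces attenuation when each score uses only its own unique variables. Nonnegative unbiased estimators often fail to exist (LaMotte, 1973; Jacob and Thiery, 2015), which obstructs reproducing a latent *covariance*. Neither argument settles our question, because a score may use all the measurements and a correlation is unaffected by scale factors that depend on the unknown parameters. We show by example that this freedom can remove attenuation. We know of no earlier lower bound that allows for it.

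We prove three results for Gaussian data. First, if a batch has fewer subjects than there are higher-level variables, all rules share a positive worst-case bias on every open set of latent covariances. Under the unique-variable condition of Wang and Shi, this threshold is exact. Second, for rules that score subjects separately, we determine the order of the minimax bias as a function of the binding matrix, assuming a lower bound on the latent variances and an upper bound on the noise. Third, above the threshold we determine the finite-sample minimax rate for every batch size, when the variances are bounded and the correlations are unrestricted.

Vectors are written in bold, and $\mathbf e_l$ is a coordinate vector. We write $M\preceq M'$ when $M'-M$ is positive semi-definite (PSD). The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the Euclidean, Frobenius and largest-entry norms. Positive constants $c$ and $K$ may change between occurrences.

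## 2 Model

We observe $n$ independent copies of
$$
\mathbf z=A\mathbf x+\boldsymbol\varepsilon,\qquad \mathbf x\sim N_p(\mathbf 0,\Sigma),\qquad \boldsymbol\varepsilon\sim N_q(\mathbf 0,\Gamma),
$$
where $p\ge2$, $\mathbf x$ and $\boldsymbol\varepsilon$ are independent, and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_q)$. The known binary matrix $A$ has full column rank. The target is the correlation matrix $R=(r_{lm})$ of $\Sigma=(\sigma_{lm})$, and we put $C=A\Sigma A^\top+\Gamma$. Our constructions use the condition of Wang and Shi.

**UVC.** For each $l$, there are two rows of $A$, with indices $j(l)\ne j'(l)$, that equal $\mathbf e_l^\top$.

For $H\in[1,\infty]$ and $\gamma\in(0,\infty]$, let
$$
\Theta(H,\gamma)=\{(\Sigma,\Gamma):\Sigma\succeq0,\ 1\le\sigma_{ll}\le H,\ 0<\gamma_j\le\gamma\text{ for all }l,j\},
$$
where an infinite value removes the corresponding upper bound.

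A *$k$-rule* is a measurable map $f(Z,\xi)\in\mathbb R^{k\times p}$. The rows of $Z\in\mathbb R^{k\times q}$ are the measurements of $k$ subjects, and $\xi$ is independent randomization with a fixed law. We split the sample into $N=n/k$ batches and apply $f$ to each, with a fresh $\xi$. The estimator $\widehat R_f$ is the Pearson correlation matrix of the $n$ score vectors. Sums, means, within-subject selections and models fitted to one subject are 1-rules. Median polish or a singular value decomposition within a batch is a $k$-rule. A method fitted to the entire sample has $k=n$.

Let $\mathbf g$ be a uniformly chosen row of $f(Z,\xi)$, and let $R_f$ be its correlation matrix. If the coordinates of $\mathbf g$ have finite positive variances, then $\widehat R_f\to R_f$ almost surely as $N\to\infty$. We study the minimax bias and the minimax error,
$$
\mathcal B_k(\Theta)=\inf_f\sup_\Theta\|R_f-R\|_{\max},
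$$
$$
\mathcal E_{n,k}(\Theta)=\inf\Big\{\epsilon:\ \sup_\Theta\operatorname{pr}\big(\|\widehat R_f-R\|_{\max}>\epsilon\big)\le\tfrac14\text{ for some $k$-rule }f\Big\}.
$$
An undefined correlation counts as infinite error. The rule may depend on $A$ and $\Theta$, and in $\mathcal E_{n,k}$ also on $n$.

One might expect noise always to make $\mathcal B_1$ positive. The following example, in which the latent variances are known, shows otherwise.

**Lemma 2.1.** *If $p=3$, UVC holds and $\gamma<\infty$, then $\mathcal B_1(\Theta(1,\gamma))=0$.*

The rule multiplies all the scores of a subject by a large data-dependent weight. A few extreme subjects then dominate the correlation, and each of them reveals $R$ almost exactly. A general lower bound has to account for weights of this kind. All proofs are in Section 5.

## 3 Limits of Aggregation

Our main tool says that, with fewer subjects than dimensions, some direction of the parameter space is insensitive to any given weighting. Let $Y$ be a $k\times d$ standard Gaussian matrix, and let $g=g(Y,\xi)$ be real and square integrable. For a unit vector $\mathbf w\in\mathbb R^d$ and $t\ge0$, put
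$$
\phi_{\mathbf w,t}=e^{-t\|Y\mathbf w\|^2/2},\qquad v(\mathbf w,t)=\min_{\mu\in\mathbb R}\mathbb E\big[(g-\mu)^2\phi_{\mathbf w,t}\big].
$$
Let $\kappa_d$ be the average of $(1-\|\mathbf u\|^2)^{-1/2}$ over the unit ball of $\mathbb R^{d-1}$, so that $\kappa_2=\pi/2$.

**Lemma 3.1.** *Let $k<d$, $0<s<L$ and $\alpha=\kappa_d^{-1}(s/L)^{(d-1)/2}$. Let $\mathcal W$ be a subset of the unit sphere with uniform probability at least $1/2$. There is $c=c(d,s,L)>0$ such that, for every $g$, at least one of the following holds:*

*(a) $v(\mathbf w,L)\ge(\alpha/4)\,v(\mathbf w,s)$ for some unit vector $\mathbf w$;*

*(b) $v(\mathbf w,L)\ge c\,v(\mathbf w,s)$ for some $\mathbf w\in\mathcal W$.*

Weighting by $\phi_{\mathbf w,t}$ adds a rank-one term to the precision matrix of the data. As $t$ grows, the latent covariance reaches the boundary of the PSD cone while the data remain nondegenerate. In the direction given by Lemma 3.1, the score correlations cannot follow it there. This yields the first part of the next theorem.

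**Theorem 3.1.** *(a) Let $k<p$. For every positive diagonal $\Gamma$ and every nonempty open set $\mathcal U$ of positive definite $p\times p$ matrices,*
$$
\mathcal B_k(\mathcal U\times\{\Gamma\})>0 .
$$
*(b) If $k\ge p$ and UVC holds, then $\mathcal B_k(\Theta(\infty,\infty))=0$.*

Part (a) holds even though the noise variances are known and $\mathcal U$ may be a small, well-conditioned neighborhood. Lemma 2.1 shows that openness cannot simply be dropped. The bound is uniform over rules, so it also excludes uniform consistency for rules that change with $n$ and have score kurtosis $o(n)$, uniformly in the parameter. For such rules, Chebyshev's inequality gives $\widehat R_f-R_f\to0$ in probability, uniformly.

We next determine the size of the bias when subjects are scored separately.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for all $p\ge2$, all $A$ of full column rank and all $\gamma<\infty$,*
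$$
c\min(1,\omega)\le\mathcal B_1(\Theta(\infty,\gamma))\le\min(1,2\omega),\qquad \omega=\gamma\max_l\{(A^\top A)^{-1}\}_{ll}.
$$
*The least-squares scores $(A^\top A)^{-1}A^\top\mathbf z$ have bias at most $2\omega$.*

Hence no nonlinear rule improves on least squares by more than an absolute factor. Shared variables, however, can help by an unbounded factor. Take three proteins with two unique peptides each and $m$ peptides shared by each pair. Then $\omega\le\gamma/(m+2)$, whereas the mean of the unique peptides has worst-case bias $\gamma/(\gamma+2)$ for every $m$.

Finally, we ask how fast aggregation can converge above the threshold. On $\Theta(H,\gamma)$ with $H,\gamma<\infty$, the direct estimator has error $O_P(n^{-1/2})$ uniformly, by Chebyshev's inequality.

**Theorem 3.3.** *Suppose that UVC holds and $H,\gamma<\infty$. There are constants $c,K>0$, depending only on $(A,H,\gamma)$, such that for every $k\ge p$ and every positive multiple $n$ of $k$,*
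$$
\frac{c}{\ell+\sqrt{k\ell}}\le\mathcal E_{n,k}(\Theta(H,\gamma))\le\frac{K}{\ell+\sqrt{k\ell}},\qquad \ell=\log\frac{en}{k}.
$$
*The lower bound also holds for $k<p$.*

This theorem places no moment condition on the rule. For a fixed $k\ge p$, the best rate is $1/\log n$. The rate is $n^{-1/2}$ exactly when $n/k$ is bounded. It is familiar that averaging over batches preserves bias (Zhang et al., 2013). Theorem 3.3 shows that here the best data-dependent weighting of batches improves on $k^{-1/2}$, but only logarithmically.

## 4 Discussions

The advantage that Wang and Shi observed for direct estimation extends, in the worst case, to every method that scores subjects separately or in batches of bounded size. Our lower bounds use Gaussian data, so they also apply to any larger model. They do not apply to procedures that correct the score correlations afterwards. The rules in Lemma 2.1 and Section 5.5 rely on Gaussianity and on extreme weights. They establish sharpness and are not meant for practice.

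Several questions remain. Our constant in Theorem 3.2 is very small, and its best value is unknown. The lower bound in Theorem 3.3 uses correlations near one, and we do not determine the rate when $\Sigma$ stays away from singularity. For $k<p$, we have not excluded slow consistency of $n$-dependent rules that violate the kurtosis condition. We also do not know the threshold batch size when the latent variances are known.

## 5 Supplementary Material

### 5.1 Proof of Lemma 2.1

Let $W=\exp(T\sum_l z_{j(l)})$. Under the law reweighted by $W/\mathbb EW$, the variable $z_{j'(l)}/T$ is normal with mean $\sum_m r_{lm}$ and variance at most $(1+\gamma)/T^2$. The three row sums determine $(r_{12},r_{13},r_{23})$ through an invertible linear system. Solve that system with the observed values, and project the solution onto the correlation matrices in Frobenius norm. The result $\widetilde R$ has expected error $O(1/T)$ under the reweighted law.

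Output $W^{1/2}\widetilde R^{1/2}\boldsymbol\xi$, where $\boldsymbol\xi\sim N_3(\mathbf0,I)$. This vector has mean zero and correlation matrix $\mathbb E[W\widetilde R]/\mathbb EW=R+O(1/T)$, uniformly. Let $T\to\infty$. ∎

### 5.2 Proof of Lemma 3.1

Write $\langle\cdot\rangle$ for the average over the unit sphere. Fix $Y$. Since $k<d$, we can choose orthonormal coordinates whose last axis lies in its null space. If $\mathbf u$ denotes the first $d-1$ coordinates of $\mathbf w$, then $Y\mathbf w=Y_0\mathbf u$ for some $Y_0$. Moreover, $\mathbf u$ has density proportional to $(1-\|\mathbf u\|^2)^{-1/2}$. Put
$$
I_0(t)=\int_{\|\mathbf u\|\le1}e^{-t\|Y_0\mathbf u\|^2/2}\,d\mathbf u .
$$
Along each radius the exponential is nonincreasing and the density is increasing. Chebyshev's integral inequality therefore gives
$$
I_0(t)\le\int_{\|\mathbf u\|\le1}e^{-t\|Y_0\mathbf u\|^2/2}(1-\|\mathbf u\|^2)^{-1/2}\,d\mathbf u\le\kappa_dI_0(t).
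$$
A change of scale shows that $t^{(d-1)/2}I_0(t)$ is nondecreasing. Thus
$$
\langle\phi_{\mathbf w,L}\rangle\ge\alpha\langle\phi_{\mathbf w,s}\rangle\qquad\text{for every }Y. \tag{1}
$$

It remains to handle the centering. Choose $\varrho$, depending only on $d$ and $L$, so that $\mathcal A=\{\|Y\|_F\le\varrho\}$ satisfies $\operatorname{pr}(\mathcal A^c)\le(1+L)^{-k/2}/4$. Subtract a constant from $g$ so that $\mathbb E[g1_{\mathcal A}]=0$. Put $v_0=\mathbb E[g^21_{\mathcal A}]$ and $\tilde v(\mathbf w,t)=\mathbb E[g^2\phi_{\mathbf w,t}]$. Restricting the expectation to $\mathcal A$ gives
$$
v(\mathbf w,L)\ge e^{-L\varrho^2/2}v_0\qquad\text{for every }\mathbf w. \tag{2}
$$
At $t=L$ we have $\mathbb E\phi=(1+L)^{-k/2}$. The Cauchy–Schwarz inequality, applied separately on $\mathcal A$ and $\mathcal A^c$, gives
$$
\tilde v-v=(\mathbb E[g\phi])^2/\mathbb E\phi\le2v_0+\tilde v/2 .
$$
Together with (1), this yields
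$$
\alpha\langle v(\cdot,s)\rangle\le\alpha\langle\tilde v(\cdot,s)\rangle\le\langle\tilde v(\cdot,L)\rangle\le2\langle v(\cdot,L)\rangle+4v_0 .
$$
If $\langle v(\cdot,L)\rangle\ge(\alpha/4)\langle v(\cdot,s)\rangle$, then (a) holds. Otherwise $\langle v(\cdot,s)\rangle\le8v_0/\alpha$, so some $\mathbf w\in\mathcal W$ has $v(\mathbf w,s)\le16v_0/\alpha$. Then (2) gives (b). ∎

### 5.3 Proof of Theorem 3.1(a)

We begin with two observations that are also used in Section 5.4.

First, for fixed $\Gamma$, let $\Omega=(A^\top\Gamma^{-1}A)^{-1}$ and $\mathbf y=\Omega A^\top\Gamma^{-1}\mathbf z$. Then $\mathbf y\sim N_p(\mathbf0,\Sigma+\Omega)$. The residual $\mathbf z-A\mathbf y$ is independent of $\mathbf y$, and its law is free of $\Sigma$. We absorb the residuals and the random row index into $\xi$. The score vector $\mathbf g$ is then a randomized function of $k$ copies of $\mathbf y$.

Second, for a square-integrable vector $\mathbf g(Y,\xi)$ and a fixed $\mathbf w$, define the symmetric matrix $M(t)$ by
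$$
\mathbf a^\top M(t)\mathbf a=\min_\mu\mathbb E[(\mathbf a^\top\mathbf g-\mu)^2\phi_{\mathbf w,t}].
$$
When the rows of $Y$ have covariance $(I+t\mathbf w\mathbf w^\top)^{-1}$, the covariance of $\mathbf g$ is $(1+t)^{k/2}M(t)$. Take two independent copies under the standard Gaussian law, and set $\boldsymbol\Delta=\mathbf g-\mathbf g'$ and $Q=(\|Y\mathbf w\|^2+\|Y'\mathbf w\|^2)/2$. Then
$$
G(t):=(1+t)^{-k/2}M(t)=\tfrac12\,\mathbb E\big[\boldsymbol\Delta\boldsymbol\Delta^\top e^{-tQ}\big]. \tag{3}
$$
Both $M$ and $G$ are nonincreasing in the PSD order, and each has the same correlation matrix as the scores.

Now choose $\Sigma_0\in\mathcal U$ with no zero entry. For a unit vector $\mathbf w$, put $\mathbf a=(\Sigma_0+\Omega)^{1/2}\mathbf w$ and
$$
\Sigma(\mathbf w,t)=\Sigma_0-\frac{t}{1+t}\,\mathbf a\mathbf a^\top .
$$
Under this parameter, $(\Sigma_0+\Omega)^{-1/2}\mathbf y$ has covariance $(I+t\mathbf w\mathbf w^\top)^{-1}$. Choose $s,\rho>0$ so that, for all $\mathbf w$ and $0\le t\le3s$, the matrix $\Sigma(\mathbf w,t)$ lies in $\mathcal U$ and its correlations have absolute value at least $2\rho$.

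Suppose that a sequence of rules has worst-case bias tending to zero. We may assume that all these biases are below $\rho$. For each rule, apply Lemma 3.1 to $g_1$ with $d=p$ and $L=3s$. This gives a direction $\mathbf w$ with $G_{11}(s)\le KG_{11}(3s)$, where $K$ does not depend on the rule. Rescale the scores so that $G(2s)$ has unit diagonal. Then $G_{11}(s)\le K$, and the Cauchy–Schwarz inequality in (3) gives, for every $l$,
$$
\rho^2\le G_{1l}(2s)^2\le G_{11}(s)\,G_{ll}(3s)\le K\,G_{ll}(3s). \tag{4}
$$

By (3), the entries of $G$ are analytic and bounded by one on $\operatorname{Re}t>2s$. By Montel's theorem, we can pass to a subsequence along which the directions converge and the functions $G$ converge locally uniformly. Keep the names $\mathbf w$ and $G$ for the limits, and write $\Sigma(t)=\Sigma(\mathbf w,t)$.

The limit $G(t)$ is PSD for all real $t>2s$. On $(2s,3s)$, its diagonal is positive by (4), and its correlation matrix is that of $\Sigma(t)$. On this interval, therefore,
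$$
G_{lm}^2\,\sigma_{ll}\sigma_{mm}=\sigma_{lm}^2\,G_{ll}G_{mm},\qquad \det G\,\prod_l\sigma_{ll}=\det\Sigma\,\prod_lG_{ll}. \tag{5}
$$
By analyticity, (5) holds for all $t>2s$.

Since $\Omega\succ0$, we have $\mathbf a^\top\Sigma_0^{-1}\mathbf a>1$. Hence $\det\Sigma(t)$ changes sign at a finite $t_*>3s$. The matrix $\Sigma(t_*)$ is PSD of rank $p-1\ge1$, so $\sigma_{mm}(t_*)>0$ for some $m$. The functions $G_{ll}$ and $\sigma_{lm}$ have only isolated zeros. We can thus choose $t$ slightly above $t_*$ at which none of them vanishes, $\sigma_{mm}>0$ and $\det\Sigma<0$. At this $t$, the first identity in (5) forces every $\sigma_{ll}$ to be positive. The second then gives $\det G(t)<0$, a contradiction. ∎

### 5.4 Proof of Theorem 3.2

The least-squares scores have covariance $\Sigma+\Omega'$, where $0\preceq\Omega'\preceq\gamma(A^\top A)^{-1}$. Since $\sigma_{ll}\ge1$, the off-diagonal entry of $\Omega'$ changes a correlation by at most $\omega$, and so does the change of normalization. Independent random scores have bias at most one. This proves the upper bounds.

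*Reduction to two dimensions.* Take $\Gamma=\gamma I$, and relabel so that $\Omega_{11}=\omega$. Let $\nu=\min(\omega,\nu_0)$, where $\nu_0$ is a small absolute constant. Put $h=\Omega_{12}/\Omega_{11}\in[-1,1]$ and $\mathbf b=\sqrt\nu\,(1,h)^\top$. Write the first two rows of $\Omega$ as $(\Omega_0,\Omega_1)$, with $\Omega_0$ of size $2\times2$. Then $\Omega_0\succeq\mathbf b\mathbf b^\top$.

Fix $\eta>0$. For a PSD $2\times2$ matrix $\Sigma'$ with diagonal entries at least one, set
$$
\Sigma=\begin{pmatrix}\Sigma'+\eta I&-\Omega_1\\-\Omega_1^\top&I+\eta^{-1}\Omega_1^\top\Omega_1\end{pmatrix}.
$$
This is an admissible parameter, and $r_{12}$ is within $\eta$ of the correlation $r$ of $\Sigma'$. The matrix $\Sigma+\Omega$ is block diagonal, with second block free of $\Sigma'$. So $\mathbf y$ can be simulated from one observation of $N_2(\mathbf0,\Sigma'+\mathbf b\mathbf b^\top)$ and independent noise. A rule with worst-case bias $\beta$ thus gives scores $(g_1,g_2)$ in this bivariate model whose correlation is within $\beta'=\beta+\eta$ of $r$. It suffices to show that $\beta'\ge c\nu$.

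*A family of parameters.* Set $L=2\times10^6$ and $H_0=2(1+2L)$. Let $D$ have columns $\sqrt{H_0}\,(1,\pm1)^\top$ and $2\mathbf b$, with the sign chosen so that $|\det D|=2\sqrt{H_0\nu}\,(1+|h|)$. Consider
$$
\Sigma'=D\big\{(I+t\mathbf w\mathbf w^\top)^{-1}-\tfrac14\mathbf e_2\mathbf e_2^\top\big\}D^\top,\qquad 0\le t\le2L,\quad tw_2^2\le3 .
$$
After multiplication by $D^{-1}$, the observation has covariance $(I+t\mathbf w\mathbf w^\top)^{-1}$. The matrix in braces has first diagonal entry $(1+tw_2^2)/(1+t)$ and determinant $(3-tw_2^2)/\{4(1+t)\}$, so it is PSD. Both diagonal entries of $\Sigma'$ equal
$$
H_0\frac{1+tw_2^2}{1+t}+O(\sqrt\nu),
$$
and the leading term is at least two. For small $\nu_0$, these parameters are therefore admissible and satisfy $0.9\,\epsilon\psi\le1-r^2\le1.1\,\epsilon\psi$, where
$$
\epsilon=\frac{\nu(1+|h|)^2}{H_0},\qquad\psi(t)=\frac{(1+t)(3-tw_2^2)}{(1+tw_2^2)^2}.
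$$
Let $V(t)$ be one minus the squared score correlation, so that $|V-(1-r^2)|\le2\beta'$. We may assume $\beta'\le\epsilon/100$, since otherwise we are done. Then
$$
\epsilon\psi(t)/2\le V(t)\le2\epsilon\psi(t)\qquad\text{whenever }\psi(t)\ge1/3. \tag{6}
$$

*Choice of direction.* Apply Lemma 3.1 to $g_1$ with $d=2$, $s=1$ and $\mathcal W=\{w_2^2\ge1/2\}$. We claim that the resulting direction has $w_2^2>2/L$. This is clear in case (b). In case (a), note that
$$
M_{11}(t)V(t)=\min_x\,(1,x)M(t)(1,x)^\top
$$
is nonincreasing. Hence $V(L)/V(1)\le M_{11}(1)/M_{11}(L)\le2\pi\sqrt L$. If $w_2^2\le2/L$, then $\psi(L)\ge L/9$ and $1\le\psi(1)\le6$. By (6), $V(L)/V(1)\ge L/216>2\pi\sqrt L$. This contradiction proves the claim.

*Reaching the boundary.* Put $t_j=j/w_2^2$ for $j=1,2,3$. Then $1\le t_1<t_2<L$ and $t_3<2L$. From (6) and $\psi(t_3)=0$,
$$
V(t_1)\le2\epsilon t_1,\qquad V(t_2)\ge\epsilon t_1/9,\qquad V(t_3)\le2\beta'.
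$$
Rescale the scores, changing a sign if necessary, so that $G(t_1)$ has unit diagonal and $G_{12}(t_1)\ge0$. Lemma 3.1 and monotonicity give $G_{11}(t_2)\ge c_1$, where $c_1$ depends only on $L$. Also,
$$
(1,-1)G(t_2)(1,-1)^\top\le2\{1-G_{12}(t_1)\}\le2V(t_1)\le2\epsilon L .
$$
Take $\nu_0$ small enough that $2\epsilon L\le c_1/4$. The triangle inequality for the seminorm defined by $G(t_2)$ then gives $G_{22}(t_2)\ge c_1/4$.

Taking two independent copies in (3) shows that
$$
\det G(t)=\tfrac18\,\mathbb E\big[\det(\boldsymbol\Delta,\boldsymbol\Delta')^2e^{-t(Q+Q')}\big],
$$
so $\det G$ is log-convex. The diagonal entries of $G(t_3)$ are at most one. Therefore
$$
2\beta'\ge V(t_3)\ge\det G(t_3)\ge\frac{\{\det G(t_2)\}^2}{\det G(t_1)}\ge\frac{c_1^4}{16}\,\frac{V(t_2)^2}{V(t_1)}\ge\frac{c_1^4}{16}\cdot\frac{\epsilon}{162}.
$$
Since $\epsilon\ge\nu/H_0$ and $\eta$ is arbitrary, the theorem follows. ∎

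### 5.5 Proof of Theorem 3.1(b) and the upper bound in Theorem 3.3

We construct a positive definite statistic whose mean is proportional to $\Sigma+O(1/T)$, where $T>0$ is a tuning parameter. The unknown proportionality factor cancels in the correlation, much as in post-selection (Aaronson, 2005). The integration by parts is modeled on the Stein–Haff identity (Haff, 1979).

*The rule.* Let $\mathcal S$ be the set of symmetric $p\times p$ matrices with $0\prec S\prec I$. Let $\mathbf v_1,\dots,\mathbf v_p$ be the columns of $(2I-S)^{1/2}$. The $l$th coordinate of $\mathbf v_l$ is at least one, and $\|\mathbf v_l\|^2\le2$. For each $l$, fix an index $l'\ne l$. Let $\mathbf b_l$ be the positive multiple of $(\mathbf v_l)_l\mathbf e_{l'}-(\mathbf v_l)_{l'}\mathbf e_l$ with squared norm $1-\|\mathbf v_l\|^2/4$. Then $\mathbf b_l\perp\mathbf v_l$, so $\mathbf v_l/2\pm\mathbf b_l$ are unit vectors.

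Since $k\ge p$, we can pad these two vectors with zeros and use them as columns $j(l)$ and $j'(l)$ of a $k\times q$ matrix $U_S$. All other columns are zero. The map $S\mapsto U_S$ is smooth near the closure of $\mathcal S$, with bounds free of $k$. By UVC,
$$
\operatorname{tr}(U_SCU_S^\top)=\operatorname{tr}\{(2I-S)\Sigma\}+\sum_l(\gamma_{j(l)}+\gamma_{j'(l)}).
$$
Let $O$ be a Haar-distributed orthogonal $k\times k$ matrix, and define
$$
\Lambda_S(Z)=\mathbb E_O\exp\{\sqrt{2T}\operatorname{tr}(Z^\top OU_S)\}.
$$
Then $\mathbb E\Lambda_S=\exp\{T\operatorname{tr}(U_SCU_S^\top)\}$, which is $e^{-T\operatorname{tr}(S\Sigma)}$ times a factor free of $S$. With $\pi(S)=\{\det S\,\det(I-S)\}^2$, put
$$
F(Z)=\int_{\mathcal S}S^{-1}\pi(S)\Lambda_S(Z)\,dS\succ0 .
$$
If $k>p$, output $PF^{1/2}$, where $P$ is a fixed $k\times p$ matrix with orthonormal columns that each sum to zero. If $k=p$, output $\pm F^{1/2}$ with a fair random sign. In both cases $\mathbf g$ has mean zero and covariance $\mathbb EF/k$.

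*Bias.* Let $\lambda_S=\Lambda_S/\mathbb E\Lambda_S$, and let $\Pi$ be the probability density on $\mathcal S$ proportional to $\pi(S)e^{-T\operatorname{tr}(S\Sigma)}$. A deterministic scale factor does not affect correlations, so in the analysis we may take $F=(2/T)\,\mathbb E_\Pi[S^{-1}\lambda_S]$. The density $\Pi$ vanishes on the boundary of the bounded convex set $\mathcal S$, and
$$
\nabla\log\Pi=2S^{-1}-2(I-S)^{-1}-T\Sigma .
$$
Integration by parts gives
$$
F=W\Sigma+\frac2T\,\mathbb E_\Pi[(I-S)^{-1}\lambda_S]-\frac1T\,\mathbb E_\Pi[\nabla\lambda_S],\qquad W=\mathbb E_\Pi\lambda_S . \tag{7}
$$
The divergence theorem for the vector field $S\,\Pi(S)$ gives
$$
2\,\mathbb E_\Pi\operatorname{tr}\{S(I-S)^{-1}\}+T\,\mathbb E_\Pi\operatorname{tr}(S\Sigma)=2p+p(p+1)/2 .
$$
Since $\operatorname{tr}(S\Sigma)\ge0$, it follows that
$$
\mathbb E_\Pi\operatorname{tr}\{(I-S)^{-1}\}\le2p+p(p+1)/4. \tag{8}
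$$
Now $\mathbb E\lambda_S=1$ and $\mathbb E\nabla\lambda_S=0$. By (7) and (8), $\mathbb EF-\Sigma$ is PSD with trace at most $K/T$, where $K$ depends only on $p$. Letting $T\to\infty$ proves Theorem 3.1(b).

*Variance.* We use the standard bound
$$
\mathbb E_O\,e^{\operatorname{tr}(OB)}\le\exp\{3\|B\|_F^2/(2k)\}. \tag{9}
$$
To verify it, write a standard Gaussian $k\times k$ matrix in polar form $X=O|X|$, with independent factors. We have $\mathbb E\operatorname{tr}|X|^2=k^2$ and $\mathbb E\operatorname{tr}|X|^4\le3k^3$. Hölder's inequality and orthogonal invariance give $\mathbb E|X|=aI$ with $a\ge\sqrt{k/3}$. Thus $\mathbb E[X\mid O]=aO$, and Jensen's inequality gives (9).

From here on, constants may depend on $(A,H,\gamma)$. The Gaussian moment generating function gives
$$
\mathbb E[\lambda_S\lambda_{S'}]=\mathbb E_O\exp\{2T\operatorname{tr}(OU_SCU_{S'}^\top)\}.
$$
Write $U=U_S$ and $\zeta=2T\operatorname{tr}(OUCU^\top)$, and let a dot denote a derivative in a unit direction of $S$. Then $\mathbb E\lambda_S^2=\mathbb E_Oe^\zeta$ and
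$$
\mathbb E\dot\lambda_S^2=\mathbb E_O\Big[\big\{2T\operatorname{tr}(O\dot UC\dot U^\top)+4T^2\operatorname{tr}(O\dot UCU^\top)\operatorname{tr}(OUC\dot U^\top)\big\}e^\zeta\Big].
$$
Each of the four traces has mean zero and is bounded by $K$. By (9), each is sub-Gaussian with variance parameter $K/k$. In the first term, replace $e^\zeta$ by $e^\zeta-1$ and use $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$. With $\tau=\min(T,T^2/k)$, Hölder's inequality yields
$$
\mathbb E\lambda_S^2\le e^{K\tau},\qquad\mathbb E\|\nabla\lambda_S\|_F^2\le KT^2k^{-1}e^{K\tau}. \tag{10}
$$

Take $T=c_0(\ell+\sqrt{k\ell})$ with $c_0\le1$, so that $\tau\le4c_0\ell$. Choose $c_0$ small enough that $e^{K\tau}\le(eN)^{1/100}$. Use bars for averages over the $N$ batches. Then $\mathbb E\overline W=1$ and
$$
\operatorname{var}\overline W\le\{(eN)^{1/100}-1\}/N\le e/100,
$$
so $\overline W\ge1/2$ with probability at least $7/8$. The middle term of (7) is PSD with expected trace at most $K/T$. The last term has mean zero and is controlled by (10). Since $T\le2\sqrt k\,\ell$,
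$$
\mathbb E\|\overline F-\overline W\Sigma\|_F\le\frac KT+\frac{K(eN)^{1/200}}{\sqrt{kN}}\le\frac{K'}T .
$$

For $k>p$, centering the scores changes nothing. For $k=p$, it subtracts from $\overline F$ a PSD matrix of expected trace at most $\mathbb E\operatorname{tr}F/N\le K/T$, because the signs are independent. By Markov's inequality, with probability at least $3/4$ the sample covariance of the scores is a positive multiple of $\Sigma+O(1/T)$. Since $\sigma_{ll}\ge1$, this proves the upper bound once $T$ exceeds a constant. For smaller $T$, independent Gaussian scores suffice, as their error is at most two. ∎

### 5.6 Proof of the lower bound in Theorem 3.3

Take $\Gamma=\gamma I$ and unit latent variances. Let all correlations vanish except $r_{12}$, which equals $1$ under one parameter and $1-\delta$ under the other. Let $P_0$ and $P_1$ be the corresponding laws of a batch.

The two observed covariance matrices are bounded below by $\gamma I$ and differ by $O(\delta)$. Under either law, $\log(dP_1/dP_0)$ is therefore a sum of $k$ independent terms with mean $O(\delta^2)$ and centered sub-exponential norm $O(\delta)$. Put $\eta=1/100$. By Bernstein's inequality, outside an event of probability at most $\eta/N$ under either law,
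$$
\Big|\log\frac{dP_1}{dP_0}\Big|\le K\big(k\delta^2+\delta\sqrt{k\ell}+\delta\ell\big)\le\eta, \tag{11}
$$
provided that $\delta=c/(\ell+\sqrt{k\ell})$ with $c$ small.

Couple the two samples maximally within each batch and independently across batches, using the same randomization. Let $\mathcal D$ be the set of batches that differ. Given the first sample and the randomization, batch $b$ belongs to $\mathcal D$ with probability $(1-dP_1/dP_0)_+$, evaluated at that batch. This is at most $\eta$ when (11) holds.

The set $\mathcal D$ can be large, but its total leverage is small. This use of leverage is borrowed from row sampling (Cohen et al., 2015). In the first sample, let $J_b$ be the sum of $(1,g_1,g_2)^\top(1,g_1,g_2)$ over the subjects in batch $b$, and put $J=\sum_bJ_b$. The leverages $h_b=\operatorname{tr}(J^+J_b)$, where $J^+$ is the pseudoinverse, are nonnegative and sum to at most three. Some batch violates (11) with probability at most $\eta$. Hence
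$$
\mathbb E\sum_{b\in\mathcal D}h_b\le3\eta+3\eta .
$$
With probability at least $1-12\eta$, this sum is at most $1/2$, and then $\sum_{b\in\mathcal D}J_b\preceq J/2$. The corresponding matrix $J'$ of the second sample includes all the common batches, so $J'\succeq J/2$. Exchanging the roles of the samples shows that
$$
J/2\preceq J'\preceq2J
$$
with probability at least $0.76$.

For the sample correlation $\widehat r$ of the first two scores,
$$
1-\widehat r^{\,2}=\frac{\min_{a,x}\,(a,1,x)J(a,1,x)^\top}{\min_a\,(a,1,0)J(a,1,0)^\top}.
$$
On the preceding event, the correlation $\widehat r'$ in the second sample therefore satisfies $1-\widehat r'^{\,2}\le4(1-\widehat r^{\,2})$.

Suppose that a rule has error at most $\epsilon$ with probability at least $3/4$ under both parameters. Then both accuracy statements and the comparison hold together with positive probability. On that event,
$$
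\delta-\epsilon\le1-|\widehat r'|\le1-\widehat r'^{\,2}\le4(1-\widehat r^{\,2})\le8\epsilon .
$$
Thus $\epsilon\ge\delta/9$, for every $k\ge1$. ∎
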